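\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\vect}{\mathbf}
\newcommand{\tu}{\tilde{\mathbf u}}
\newcommand{\tw}{\tilde{\mathbf w}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\fl}{\operatorname{fl}}

\title{One-Reduce GMRES with Compressed Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Gauss-Seidel GMRES algorithm of Thomas et al.~(2022) keeps its Krylov basis orthogonal to the level of the unit roundoff $\eps$, as long as the matrix being orthogonalized has full numerical rank. For $m$ vectors of length $n$ it needs two global reductions per iteration and $5nm^2$ operations. We present a deterministic algorithm that needs one matrix-vector product and one global reduction per iteration, and we prove its stability without a rank hypothesis. Its projector is oblique, with quantized and sparsified copies of the basis vectors as test vectors. For $m\to\infty$ and $n\ge m^2$, a basis with ${\cal O}(\eps)$ loss of orthogonality is obtained in factored form in $(2+o(1))nm^2$ operations, the price of a single Gram-Schmidt sweep. A backward stable GMRES method, whose residuals are minimal up to a factor $1+o(1)$ and rounding errors, takes only $(1+o(1))nm^2$ operations. This is half the cost of MGS-GMRES and matches that of randomized Gram-Schmidt. The bounds hold for every matrix and for worst-case rounding errors.
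\end{abstract}

\section{Introduction}

Let $A$ be a real $n\times n$ matrix, and suppose that $A\vect x=\vect b$ is to be solved by GMRES \cite{Saad86}. We take the initial guess to be zero, since any other guess is handled by passing to the residual equation. The Arnoldi process builds an orthonormal basis $V_k$ of the Krylov subspace ${\cal K}_k(A,\vect b)$ with
\[
AV_k=V_{k+1}H_{k+1,k},
\]
and in doing so computes a $QR$ factorization of $B_k=[\,\vect b,\ AV_k\,]$. The accuracy of an implementation is measured by the loss of orthogonality of the basis and by the backward error
\[
\beta(\vect x)=\frac{\|\vect b-A\vect x\|_2}{\|\vect b\|_2+\|A\|_2\|\vect x\|_2}.
\]
Its cost, apart from products with $A$, is measured in global reductions and in arithmetic. For $m\ll n$ basis vectors, one Gram-Schmidt sweep takes $2nm^2$ operations, half in inner products and half in vector updates.

Modified Gram-Schmidt (MGS) has this cost and yields a backward stable GMRES method \cite{Paige06}. However, it synchronizes $k$ times at iteration $k$, and its loss of orthogonality is ${\cal O}(\eps)\kappa(B_k)$. Ruhe \cite{Ruhe83} interpreted MGS as a Gauss-Seidel sweep for the normal equations of the projection. Thomas, Carson, Rozlo\v{z}n\'{\i}k, Carr and \'Swirydowicz \cite{IGS} combined this view with the low-synchronization techniques of \cite{Swirydowicz20}. They showed that two sweeps reduce the loss of orthogonality to ${\cal O}(\eps)$ when ${\cal O}(\eps)\kappa(B_k)<1$, and deduced that the resulting two-reduce method, IGS-GMRES, is backward stable. The hypothesis on $B_k$ ceases to hold once the backward error reaches the level of roundoff. They also proposed a one-reduce hybrid and left its stability open.

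The hybrid is closely related to the DCGS-2 Arnoldi algorithm, whose stability is conjectured by Bielich et al.~\cite{Bielich22}. Carson, Lund, Ma and Oktay \cite{CLMO} have since proved ${\cal O}(\eps)$ orthogonality for the $QR$ version of DCGS-2 applied to matrices of full numerical rank. Carson and Ma \cite{CarsonMa} gave a one-reduce block algorithm that is stable when ${\cal O}(\eps)\kappa^2\le1/2$. The Householder-based tree algorithm of Dreier and Engwer \cite{Dreier22} also synchronizes once, but its reduction computes factorizations in place of sums. Each of these methods takes at least $4nm^2$ operations.

Cheaper methods come with weaker guarantees. CMRH \cite{Sadok99} takes $nm^2$ operations, but partial pivoting gives no polynomial bound on the condition number of its basis. Bergermann \cite{Bergermann26} applies deterministic sketches to a basis generated by a truncated recurrence, which may also be ill conditioned. The randomized Gram-Schmidt process of Balabanov and Grigori \cite{Balabanov22} produces a well-conditioned basis in about $nm^2$ operations, under embedding assumptions that are justified probabilistically. A Cholesky factorization of its Gram matrix then recovers the standard Arnoldi approximations for a total of $2nm^2$; see Grigori et al.~\cite{Grigori26}. To our knowledge, no deterministic method has been proved stable at a cost below $2nm^2$.

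\subsection*{Contributions}
We introduce an Arnoldi process with compressed test vectors, and the associated solver CT-GMRES. Our results strengthen the main result of \cite{IGS} in three ways.

First, the hypothesis on $\kappa(B_k)$ is removed. For every $A$ and $\vect b\neq0$, the loss of orthogonality and the error in the Arnoldi relation are ${\cal O}(\eps)$ at all iterations. The process stops early only at an invariant subspace of a nearby matrix (Theorem~\ref{thm:arnoldi}).

Second, backward stability is proved with one product with $A$ and one global reduction, an ordinary sum, per iteration (Theorem~\ref{thm:gmres}). This supplies the provably stable one-reduce method sought in \cite{IGS}, although by a different algorithm from their hybrid.

Third, the leading operation counts of the randomized methods are attained deterministically (Theorem~\ref{thm:cost} and Corollary~\ref{cor:cost}). Table~\ref{tab:cost} gives the comparison. Its last two rows are asymptotic statements, whereas the variant $t=1$ involves no compression and applies at all sizes.

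\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Method & Reductions & Operations & Loss of orthogonality\\
\hline
MGS & $k$ & $2nm^2$ & ${\cal O}(\eps)\kappa(B_k)$\\
IGS, two sweeps \cite{IGS} & 2 & $5nm^2$ & ${\cal O}(\eps)$ if ${\cal O}(\eps)\kappa(B_k)<1$\\
DCGS-2 Arnoldi \cite{Bielich22} & 1 & $4nm^2$ & ${\cal O}(\eps)$, conjectured\\
This paper, $t=1$ & 1 & $3nm^2$ & ${\cal O}(\eps)$\\
This paper, $d=1$ & 1 & $(2+o(1))nm^2$ & ${\cal O}(\eps)$\\
This paper, $d=t$ & 1 & $(1+o(1))nm^2$ & $o(1)$\\
\hline
\end{tabular}
\caption{Reductions at iteration $k$ and leading operation counts. The parameters $t$ and $d$ are defined in Section 2. In rows four and five the orthonormal basis is held as $UR^{-1}$. Forming it, which GMRES does not require, takes $nm^2$ further operations and no communication.}
\label{tab:cost}
\end{table}

Section 2 describes the orthogonalization algorithm, and Section 3 analyzes it in floating-point arithmetic. Section 4 treats the GMRES method, its backward stability and its cost.

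{\it Notation.} Vectors are set in bold. We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, so all dependence on dimensions and parameters is displayed. In informal statements ${\cal O}(\eps)$ hides a low-degree polynomial in $n$ and $m$. The rows of all long vectors are divided into $P\ge1$ \emph{slices}, one per process.

\section{Gram-Schmidt Algorithms with Compressed Test Vectors}

Given a basis $U_k=[\vect u_1,\dots,\vect u_k]$, a test matrix $Y_k$ and $\vect w_k=A\vect u_k$, we take as the next direction
\begin{equation}\label{eq:oblique}
\tu_{k+1}=\vect w_k-U_k\vect h_k,\qquad M_k\vect h_k=Y_k^T\vect w_k,\qquad M_k=Y_k^TU_k .
\end{equation}
This is a generalized Hessenberg process \cite[Chapter 6]{Wilkinson65}, except that our test vectors may change as $k$ grows. For $Y_k=U_k$ the small system consists of the normal equations studied in \cite{Ruhe83,IGS}.

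We solve the small system directly and never correct a basis vector afterwards. Thus $A$ is always applied to a vector that is kept, and the errors in the Arnoldi relation are not propagated by a recurrence. Moreover, $Y_k$ need only be a rough copy of $U_k$, provided that the products with $Y_k$ are accurate.

Coarsely quantized copies allow $t$ inner products to be computed in ${\cal O}(n)$ operations. This saving becomes available only when a whole group of $t$ vectors is known, while $M_k$ needs a new row at every iteration. Until its group is complete, a vector is therefore represented by a sparsified copy.

\subsection*{Parameters}
Let $m$ be the maximal number of basis vectors, with $2\le m\le n+1$. Choose an integer group size $1\le t\le\sqrt m$, a chunk length $d\in\{1,t\}$ and a tolerance $0<\theta\le1$. Put
\begin{equation}\label{eq:param}
K=\begin{cases}2t,& d=1,\\ 3t(3\sqrt t)^t,& d=t>1,\end{cases}\qquad
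\xi=\frac{\theta}{20K^5},\qquad \delta=\frac{\xi}{\sqrt m},\qquad \tau=\frac{\xi}{\lceil\log_2m\rceil}.
\end{equation}
Note that $K\ge2t$ and $\xi\le1/640$. Let $\mu$ be the largest and $\lambda$ the smallest power of two such that
\begin{equation}\label{eq:grid}
\mu\le\frac{\tau}{2\,(tn+3m\sqrt{nP})^{1/2}},\qquad \lambda\ge2\sqrt{t/n}.
\end{equation}
The interval $[-\lambda,\lambda]$ contains $L=2\lambda/\mu+1$ multiples of $\mu$. None of these parameters depends on the entries of $A$ or $\vect b$.

\subsection*{Sparsified test vectors}
Cut each slice into chunks of $d$ rows, the last of which may be shorter. The vector $\vect s_j$ retains one entry of $\vect u_j$ of largest modulus in each chunk, and is zero elsewhere. It has at most $n/d+P$ nonzeros, and
\begin{equation}\label{eq:sparse}
\vect s_j^T\vect u_j=\|\vect s_j\|^2\ge\|\vect u_j\|^2/d .
\end{equation}
For $d=1$ we have $\vect s_j=\vect u_j$.

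\subsection*{Quantized test vectors}
If $t$ divides $j$, we set $\vect q_j=\vect u_j$. Otherwise, entries with $|u_{ij}|>\lambda$, called \emph{outliers}, are copied unchanged. Every other entry is rounded to an adjacent multiple of $\mu$.

Rounding to nearest could make the errors in different columns parallel. We therefore choose the directions by the classical greedy rule for balancing vectors; see \cite[Section 2.4]{AlonSpencer}, and \cite{Lybrand21} for a related use in quantization. Divide the column indices into at most $t$ consecutive \emph{batches} of length at most $\lceil m/t\rceil$, and store the errors $\phi_{ij}=\fl(q_{ij}-u_{ij})$ of the current batch. While column $j$ is being treated, let $\bphi_i$ denote the vector of stored errors in row $i$ and the earlier columns of the batch. Each process sets $\vect r=0$ and performs the following steps for each of its rows $i$ in turn.
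\begin{enumerate}
\item Unless $u_{ij}$ is an outlier, round it down if $\fl(\vect r^T\bphi_i)>0$, and up otherwise.
\item Replace $\vect r$ by $\fl(\vect r+\phi_{ij}\bphi_i)$.
\end{enumerate}
This takes ${\cal O}(nm/t)$ operations per column and no communication.

The \emph{groups} are the index sets $\{1,\dots,t\},\{t+1,\dots,2t\},\dots$. For a complete group $J$, the product of $Q_J^T=[\vect q_j]_{j\in J}^T$ with a vector $\vect x$ is computed by the mailman algorithm of Liberty and Zucker \cite{Liberty09}, a relative of the Four Russians method. Label each row by its entries in the first $t-1$ columns of $Q_J$, with outliers counted as zero. There are $L^{t-1}$ possible labels. Each process adds up the $x_i$ that share a label, and multiplies these sums by the table of labels. The outliers and the last column are treated directly.

A column of norm at most 2 has at most $n/t$ outliers. The whole product therefore costs ${\cal O}(n)$ operations if
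\begin{equation}\label{eq:table}
P\,t\,L^{t-1}\le n .
\end{equation}
If \eqref{eq:table} fails, we use ordinary inner products. The error analysis covers both cases.

\subsection*{The one-reduce algorithm}
The test matrix at iteration $k$ is
\begin{equation}\label{eq:Y}
Y_k=[\,\vect q_1,\dots,\vect q_{k'},\ \vect s_{k'+1},\dots,\vect s_k\,],\qquad k'=t\lfloor k/t\rfloor .
\end{equation}
Its last column is $\vect u_k$ or $\vect s_k$. Up to scaling, either can be formed from $\tu_k$ before the norm of that vector is known. Hence the normalization can be lagged, as in \cite{Swirydowicz20,IGS}. In Algorithm~\ref{alg:ct}, $\tilde U_k$ and $\tilde Y_k$ denote $U_k$ and $Y_k$ with the last column unscaled.

Let $G$ be the Gram matrix of the basis, and let $D$ be its block diagonal part with respect to the groups. The algorithm accumulates one of these two matrices, and we call it $\Gamma$.

\begin{algorithm}[ht]
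\caption{One-Reduce Arnoldi with Compressed Test Vectors}\label{alg:ct}
\begin{algorithmic}[1]
\State $\tu_1=\vect b$
\For{$k=1,\dots,m$}
\State $\tw_k=A\tu_k$
\State Compute $\nu_k=\|\tu_k\|$, $\vect a=Y_{k-1}^T\tu_k$, $\tilde Y_k^T\tw_k$, the new entries of $\tilde Y_k^T\tilde U_k$,
\Statex \hspace{\algorithmicindent}and the unscaled column $k$ of $\Gamma$ \Comment{Global reduction}
\State \textbf{if} $\nu_k=0$ or $\|\vect a\|>\delta\nu_k$ \textbf{then} reject $\tu_k$ and \textbf{stop}\label{st:test}
\State $\vect u_k=\tu_k/\nu_k$, \ $\vect w_k=\tw_k/\nu_k$, \ and $h_{k,k-1}=\nu_k$ if $k>1$
\State Divide the new inner products by $\nu_k$ or $\nu_k^2$ to obtain $M_k$, $Y_k^T\vect w_k$ and $\Gamma$
\State Form $\vect q_k$
\State Solve $M_k\vect h_k=Y_k^T\vect w_k$ by Givens $QR$, and set $H_{1:k,k}=\vect h_k$\label{st:solve}
\State $\tu_{k+1}=\vect w_k-U_k\vect h_k$\label{st:update}
\EndFor
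\end{algorithmic}
\end{algorithm}

The Givens factorization eliminates row by row, so that it is extended by one row and column in ${\cal O}(k^2)$ operations. When $t$ divides $k$, the last $t$ rows of $M_k$ are new, and the last $t$ extensions are performed from a saved copy.

Let $\ell$ be the number of accepted vectors, and write $U=U_\ell$. An index $k\ge1$ is \emph{admissible} if $k<\ell$, or if $k=\ell$ and the algorithm stopped in Step~\ref{st:test}. Put $k^+=\min(k+1,\ell)$, and let $H_k$ be the leading $k^+\times k$ block of the Hessenberg matrix $H$. Let $R$ be the computed Cholesky factor of the computed $\Gamma$, with leading blocks $R_k$. The final basis and its Hessenberg matrices are
\begin{equation}\label{eq:V}
V=UR^{-1},\qquad Z_k=(R_{k^+}H_k)R_k^{-1}.
\end{equation}
The same Cholesky post-processing is used for randomized bases in \cite{Balabanov22,Grigori26}. We write $\bar V$ and $\bar Z_k$ for the results of evaluating \eqref{eq:V} in floating-point arithmetic, using substitution.

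\section{Rounding error analysis}

We use the standard model of floating-point arithmetic with rounding to nearest, and exclude overflow and underflow. Let $\alpha\ge\|A\|$ be such that $\|\fl(A\vect x)-A\vect x\|\le2n\eps\alpha\|\vect x\|$. For the usual matrix-vector product, $\alpha=\|A\|_F$ will do. The symbols $\tu_k$, $\vect u_k$, $\vect w_k$, $\vect h_k$, $\nu_k$, $Y_k$, $H$ and $R$ now denote stored quantities, while $M_k$, $G$, $D$, $\Gamma$, $V$ and $Z_k$ are defined from them exactly. Our only assumption is
\begin{equation}\label{eq:eta}
\eta:=n\,m^2K^{10}\,\eps/\theta\le c_0 ,
\end{equation}
where $c_0$ is a sufficiently small absolute constant. It does not involve the entries of $A$ or $\vect b$.

We need the following results from Higham \cite{Higham02}, in which $p$ bounds the dimensions.
\begin{itemize}
\item[(F1)] An inner product, summed in any order, has error $\lesssim p\eps|\vect x|^T|\vect y|$ (Section 3.1).
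\item[(F2)] Substitution with a triangular matrix $R$ is exact for $R+\Delta R$, where $|\Delta R|\lesssim p\eps|R|$ (Theorem 8.5).
\item[(F3)] Let $X$ be symmetric, with diagonal entries in $[1/2,2]$ and $X\succeq Cp^2\eps I$. Then Cholesky factorization succeeds, and $\|R^TR-X\|\lesssim p^2\eps$ (Theorems 10.3 and 10.7).
\item[(F4)] Let a square or overdetermined problem $\min\|\vect g-X\vect y\|$ be solved by Givens $QR$. The computed triangular factor is exact for a perturbation of $X$ of norm $\lesssim p\eps\|X\|_F$. If this factor is nonsingular, the computed solution is exact for a full-rank perturbation of $X$ of that size and a perturbation of $\vect g$ of norm $\lesssim p\eps\|\vect g\|$ (Lemma 19.9 and Theorem 19.10, with (F2)).
\end{itemize}

The conditioning of the basis will be deduced from the tests that were passed in Step~\ref{st:test}. The constants therefore do not grow from one iteration to the next.

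\subsection*{The quantization error}
We first show that $Q_k=[\vect q_1,\dots,\vect q_k]$ satisfies
\begin{equation}\label{eq:quant}
\|Q_k-U_k\|\le\tau .
\end{equation}
Fix a slice of $p$ rows and a batch of $m'$ columns, and let $\Phi$ be the corresponding block of stored errors. Its entries have modulus at most $\mu$, so $\|\bphi_i\|^2\le m'\mu^2$. Consider a column $j$ that is rounded. The rule ensures that $\phi_{ij}\fl(\vect r^T\bphi_i)\le0$, and hence by (F1)
\[
2\phi_{ij}\,\vect r^T\bphi_i\lesssim m\eps\,\big(\|\vect r\|^2+\mu^2\|\bphi_i\|^2\big).
\]
The update of $\vect r$ commits an error $\lesssim\eps(\|\vect r\|+\mu\|\bphi_i\|)$. Therefore
\[
\|\vect r_{\rm new}\|^2\le(1+Cm\eps)\big(\|\vect r\|^2+m'\mu^4\big).
\]
Since $nm\eps$ is small, $\|\vect r\|^2\le2pm'\mu^4$ throughout. The update errors add up to $\lesssim p\eps\mu^2\sqrt{pm'}$, so the exact sum satisfies
\[
\Big\|\sum_i\phi_{ij}\bphi_i\Big\|\le2\mu^2\sqrt{pm'} .
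\]
This is trivially true also when $t$ divides $j$. The sum is the part of a column of $\Phi^T\Phi$ above the diagonal. The off-diagonal part of $\Phi^T\Phi$ thus has Frobenius norm at most $3\mu^2m'\sqrt p$, and
\[
\|\Phi\|^2\le\mu^2(p+3m'\sqrt p).
\]
The squared norm of a partitioned matrix is at most the sum of the squared norms of its blocks. We sum over at most $t$ batches and over $P$ slices, for which $\sum\sqrt p\le\sqrt{nP}$. By \eqref{eq:grid}, the whole matrix of stored errors has squared norm at most $\mu^2(tn+3m\sqrt{nP})\le\tau^2/4$. It differs from $Q_k-U_k$ by at most $\eps\mu\sqrt{nm}\le\tau/2$ in norm. This proves \eqref{eq:quant}.

\subsection*{Inner products and the acceptance test}
In the mailman evaluation of $\vect q_j^T\vect x$, each term passes through one multiplication and $\lesssim n$ additions. Hence (F1) applies to it. By \eqref{eq:quant}, all test vectors have norm at most 2. Division by $\nu_k$ changes each entry by a relative amount of at most $\eps$, and it is monotone, so the support chosen from $\tu_k$ is valid for $\vect u_k$. Consequently there is $\gamma=C_1n\eps$, with $C_1\ge2$ absolute, such that
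\begin{equation}\label{eq:local}
\big|\,\|\vect u_k\|-1\big|\le\gamma,\qquad \|\vect w_k-A\vect u_k\|\le\gamma\alpha .
\end{equation}
With the same $\gamma$, the computed entries of $M_k$ and $\Gamma$ have errors at most $\gamma$, and those of $Y_k^T\vect w_k$ have errors at most $\gamma\alpha$. Note that $m\eps\le\gamma$.

The error in the computed $\vect a$ is $\lesssim\sqrt m\,\gamma\|\tu_k\|$. By \eqref{eq:eta} it is at most $\delta\|\tu_k\|/4$. Therefore
\begin{align}
\|Y_{k-1}^T\vect u_k\|&\le2\delta &&\text{if $\tu_k$ is accepted},\label{eq:accept}\\
\|Y_{k-1}^T\tu_k\|&\ge\tfrac12\delta\|\tu_k\| &&\text{if $\tu_k$ is rejected}.\label{eq:reject}
\end{align}

\subsection*{Conditioning within a group}
Let $J$ be a set of consecutive accepted indices in one group. Put $U_J=[\vect u_j]_{j\in J}$, $S_J=[\vect s_j]_{j\in J}$ and $N=S_J^TU_J$. We claim that
\begin{equation}\label{eq:group}
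\|N^{-1}\|\le K,\qquad \sigma_{\min}(U_J)\ge1/K .
\end{equation}
If $i<j$ both lie in $J$, then $\vect s_i$ is a column of $Y_{j-1}$. By \eqref{eq:accept}, the strictly upper triangular part of $N$ has Frobenius norm at most $2\delta\sqrt t\le2\xi$.

For $d=1$, the matrix $N=U_J^TU_J$ is symmetric and $\|N-I\|\le3\gamma+4\xi\le1/2$. This gives \eqref{eq:group}.

For $d=t>1$, let $N_0$ be the lower triangular part of $N$, including the diagonal. By \eqref{eq:sparse} and \eqref{eq:local},
\[
N_{ii}\ge\frac1{2t},\qquad \frac{|N_{ij}|}{N_{ii}}\le\frac{\|\vect u_j\|}{\|\vect s_i\|}\le2\sqrt t .
\]
Suppose that $\|N_0\vect x\|=1$. Forward substitution shows that the sums $\chi_i=\sum_{j\le i}|x_j|$ satisfy $\chi_i\le(1+2\sqrt t)\chi_{i-1}+2t$. Hence
\[
\|N_0^{-1}\|\le\sqrt t\,(3\sqrt t)^t=K/(3\sqrt t).
\]
Since $2\xi\|N_0^{-1}\|\le1/2$, we obtain $\|N^{-1}\|\le2K/(3\sqrt t)$. Finally, $\|S_J\|\le\sqrt{2t}$ gives $\sigma_{\min}(U_J)\ge\sigma_{\min}(N)/\|S_J\|\ge1/K$. This proves \eqref{eq:group}.

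\subsection*{Conditioning of the whole basis}
The factor $K$ is incurred only once, because different groups are nearly orthogonal. To show this, suppose that $\vect u_1,\dots,\vect u_k$ have been accepted, and let $G$ and $D$ refer to $U_k$. If $i$ belongs to an earlier group than $j$, then $\vect q_i$ is a column of $Y_{j-1}$, and
\begin{equation}\label{eq:cross}
\vect u_i^T\vect u_j=\vect q_i^T\vect u_j-(\vect q_i-\vect u_i)^T\vect u_j .
\end{equation}
By \eqref{eq:accept}, the first terms on the right form a matrix of Frobenius norm at most $2\delta\sqrt m=2\xi$. The second terms form the strictly upper block triangle of $(Q_k-U_k)^TU_k$.

The strictly upper block triangle of a matrix $X$ with at most $m$ block rows has norm at most $\lceil\log_2m\rceil\|X\|$. This well-known bound follows by halving the set of blocks: the upper right corner has norm at most $\|X\|$, and the rest is a direct sum of two triangles of half the size. By \eqref{eq:quant}, the second terms in \eqref{eq:cross} thus contribute at most $\xi\|U_k\|$, and
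\[
\|G-D\|\le2\xi(2+\|U_k\|).
\]
As $\|D\|\le1.01\,t$, we have $\|U_k\|^2\le1.01\,t+2\xi(2+\|U_k\|)$, which forces $\|U_k\|^2\le2t\le K$. Hence $\|G-D\|\le4K\xi$. Together with \eqref{eq:group}, this gives
\begin{equation}\label{eq:gram}
\|U_k\|^2\le2t,\qquad \|G-D\|\le\frac{\theta}{20K^2},\qquad D\succeq\frac1{K^2}I,\qquad G\succeq\frac{19}{20K^2}I .
\end{equation}
In particular $U_k$ has full column rank, and $\|U_k^\dagger\|\lesssim K$.

Next partition $U_k=[U_c,U_o]$ and $Y_k=[Q_c,S_o]$ after column $k'$, as in \eqref{eq:Y}. Either part may be empty. Then
\[
M_k=\underbrace{\begin{bmatrix}U_c^TU_c&0\\ S_o^TU_c&S_o^TU_o\end{bmatrix}}_{M^{(0)}}
+\begin{bmatrix}(Q_c-U_c)^TU_c&Q_c^TU_o\\0&0\end{bmatrix}.
\]
By \eqref{eq:gram} and \eqref{eq:group}, the diagonal blocks of $M^{(0)}$ have inverses of norm at most $2K^2$ and $K$. Also $\|S_o^TU_c\|\le2t\le K$. Hence
\[
\|(M^{(0)})^{-1}\|\le2K^2+K+2K^4\le3K^4 .
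\]
By \eqref{eq:quant} and \eqref{eq:accept}, the second matrix has norm at most $\xi\sqrt K+2\xi\le1/(10K^4)$. Therefore
\begin{equation}\label{eq:M}
\|M_k^{-1}\|\le5K^4 .
\end{equation}

\subsection*{The Arnoldi relation}
We have $\|M_k\|_F\lesssim m$, $\|Y_k\|\lesssim\sqrt m$ and $\|Y_k^T\vect w_k\|\lesssim\sqrt m\,\alpha$. The errors in forming $M_k$ and in factoring it have norm $\lesssim m\gamma$, which is far below $\sigma_{\min}(M_k)$ by \eqref{eq:eta} and \eqref{eq:M}. Step~\ref{st:solve} therefore succeeds, and (F4) gives
\[
\|M_k\vect h_k-Y_k^T\vect w_k\|\lesssim m\gamma\|\vect h_k\|+\sqrt m\,\gamma\alpha .
\]
Since $mK^4\gamma$ is small, \eqref{eq:M} yields $\|\vect h_k\|\lesssim\sqrt m\,K^4\alpha$. The residual above is thus $\lesssim m^{3/2}K^4\gamma\alpha$. In Step~\ref{st:update},
\begin{equation}\label{eq:update}
\|\tu_{k+1}-(\vect w_k-U_k\vect h_k)\|\lesssim m\eps\big(\|\vect w_k\|+\|U_k\|_F\|\vect h_k\|\big)\lesssim mK^4\gamma\alpha .
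\end{equation}
Multiplying by $Y_k^T$, we obtain
\begin{equation}\label{eq:defect}
\|Y_k^T\tu_{k+1}\|\lesssim m^{3/2}K^4\gamma\alpha .
\end{equation}

Suppose that $\tu_{k+1}$ is accepted. Then $\|\nu_{k+1}\vect u_{k+1}-\tu_{k+1}\|\le\eps\|\tu_{k+1}\|\lesssim mK^4\eps\alpha$, and \eqref{eq:local} and \eqref{eq:update} give
\[
\|A\vect u_k-U_k\vect h_k-\nu_{k+1}\vect u_{k+1}\|\lesssim mK^4\gamma\alpha .
\]
Suppose instead that it is rejected. Then \eqref{eq:reject} and \eqref{eq:defect} show that it was negligible:
\[
\|\tu_{k+1}\|\lesssim m^2K^9\gamma\alpha/\theta,\qquad\text{and so}\qquad
\|A\vect u_k-U_k\vect h_k\|\lesssim m^2K^9\gamma\alpha/\theta .
\]
The second case occurs at most once. For the largest admissible $k$, the matrix $F=AU_k-U_{k^+}H_k$ therefore satisfies $\|F\|_F\lesssim m^2K^9\gamma\alpha/\theta$. Put $E=-FU_k^\dagger$ and $\vect b'=\nu_1\vect u_1$. Then, for all admissible $k$,
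\begin{equation}\label{eq:arnoldi}
(A+E)U_k=U_{k^+}H_k,\qquad \|E\|\lesssim\eta\alpha,\qquad \|\vect b'-\vect b\|\le\eps\|\vect b\| .
\end{equation}
The subdiagonal entries of $H$ are positive, so $U_k$ spans ${\cal K}_k(A+E,\vect b')$.

\subsection*{Loss of orthogonality}
By \eqref{eq:gram} and (F3), the Cholesky factorization succeeds, and
\[
\|R^TR-\Gamma\|\lesssim m\gamma,\qquad \|R^{-1}\|^2\le2K^2,\qquad \|R\|_F\lesssim\sqrt m .
\]
Since $V^TV-I=R^{-T}(G-R^TR)R^{-1}$, the quantity $\omega=\|I-V^TV\|$ satisfies
\begin{equation}\label{eq:omega}
\omega\lesssim mK^2\gamma\quad\text{if }\Gamma=G,\qquad
\omega\le\frac{\theta}{10}+CmK^2\gamma\le\frac\theta5\quad\text{if }\Gamma=D .
\end{equation}
From \eqref{eq:arnoldi} we have $(A+E)V_k=V_{k^+}Z_k$. It follows that $\|H_k\|_F\lesssim\sqrt m\,K\alpha$, and that $\|R_{k^+}H_k\|_F$ and $\|Z_k\|_F$ are $\lesssim\sqrt m\,\alpha$. By (F1), the computed product $\bar T_k=\fl(R_{k^+}H_k)$ satisfies
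\begin{equation}\label{eq:T}
\|\bar T_k-R_{k^+}H_k\|_F\lesssim m\eps\|R\|_F\|H_k\|_F\lesssim mK\gamma\alpha .
\end{equation}
Applying (F2) to each row gives
\[
\|\bar V-V\|_F\lesssim m^{3/2}K\eps\|\bar V\|_F,\qquad
\|\bar Z_k-Z_k\|_F\lesssim mK^2\gamma\alpha+m^{3/2}K\eps\|\bar Z_k\|_F .
\]
Hence $\|\bar V-V\|_F\lesssim mK\gamma$ and $\|\bar Z_k-Z_k\|_F\lesssim mK^2\gamma\alpha$. As $\|V\|\lesssim1$ and $\|Z_k\|\lesssim\alpha$, these bounds together with \eqref{eq:arnoldi} and \eqref{eq:omega} prove our first result.

\begin{theorem}\label{thm:arnoldi}
Assume \eqref{eq:eta}, and let $A$ and $\vect b\ne0$ be arbitrary. Then the solves in Algorithm~\ref{alg:ct} and the Cholesky factorization succeed, and the following statements hold for all admissible $k$.
\begin{enumerate}
\item[(a)] There are $E$ and $\vect b'$, independent of $k$, that satisfy \eqref{eq:arnoldi}, and $U_k$ is a basis of ${\cal K}_k(A+E,\vect b')$. If the algorithm stops in Step~\ref{st:test}, the range of $U$ is invariant under $A+E$.
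\item[(b)] $\|A\bar V_k-\bar V_{k^+}\bar Z_k\|\lesssim\eta\alpha$.
\item[(c)] If $\Gamma=G$, then $\|I-\bar V^T\bar V\|\lesssim nmK^2\eps$. If $\Gamma=D$, then $\|I-\bar V^T\bar V\|\le\theta$.
\end{enumerate}
Statements (b) and (c) also hold for the factored quantities $V$ and $Z_k$.
\end{theorem}

When the algorithm stops, $[\,\vect b',(A+E)V_\ell\,]$ is rank deficient, so $\sigma_{\min}(B_\ell)\lesssim\eta(\|\vect b\|+\alpha)$. Thus it does not stop while $B_k$ has full numerical rank, which is the situation treated in \cite{IGS}. Theorem~\ref{thm:arnoldi} also covers the iterations performed after that rank has been lost.

\section{GMRES with Compressed Test Vectors}

For an admissible $k$, CT-GMRES computes
\begin{equation}\label{eq:ls}
\bar{\vect y}_k=\operatorname*{argmin}_{\vect y}\|\nu_1R_{11}\vect e_1-\bar T_k\vect y\|,\qquad \bar{\vect x}_k=\fl(U_k\bar{\vect y}_k).
\end{equation}
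Here $R_{11}$ is the first entry of $R$, and the Hessenberg least squares problem is solved by Givens rotations. The matrices $R_k$ and $\bar T_k$ grow by one column per iteration. Convergence can therefore be monitored in the usual way, with a lag of one iteration and no further communication. The basis $V$ is never formed.

\subsection*{Backward stability}
Suppose that the computed triangular factor in \eqref{eq:ls} is nonsingular, so that $\bar{\vect x}_k$ is defined. By (F4) and \eqref{eq:T}, $\bar{\vect y}_k$ is the exact minimizer of $\|\vect g-T\vect y\|$, where $T$ has full column rank and
\[
\|T-R_{k^+}H_k\|\lesssim mK\gamma\alpha,\qquad \|\vect g-\nu_1R_{k^+}\vect e_1\|\lesssim\gamma\|\vect b\| .
\]
The supposition holds when $\sigma_{\min}(A)\ge C\eta\alpha$ for a large enough absolute $C$. Indeed, \eqref{eq:gram}, \eqref{eq:arnoldi} and \eqref{eq:omega} give
\[
\sigma_{\min}(R_{k^+}H_k)\gtrsim\sigma_{\min}\big((A+E)U_k\big)\gtrsim(\sigma_{\min}(A)-\|E\|)/K ,
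\]
and this exceeds the perturbations of size $\lesssim mK\gamma\alpha$ in \eqref{eq:T} and (F4).

Let $\vect z=U_k\vect y$ be any vector in the computed subspace. Then $\|\vect y\|\lesssim K\|\vect z\|$, and \eqref{eq:arnoldi} gives
\[
\vect b-A\vect z=(\vect b-\vect b')+E\vect z+V_{k^+}R_{k^+}(\nu_1\vect e_1-H_k\vect y).
\]
Consequently
\begin{equation}\label{eq:res}
\|(\vect b-A\vect z)-V_{k^+}(\vect g-T\vect y)\|\lesssim\eta\,(\|\vect b\|+\alpha\|\vect z\|).
\end{equation}
The error in forming the iterate is
\[
\|\bar{\vect x}_k-U_k\bar{\vect y}_k\|\lesssim m^{3/2}\eps\|\bar{\vect y}_k\|\lesssim\eta\|U_k\bar{\vect y}_k\| .
\]
Hence \eqref{eq:res} remains true with $\bar{\vect x}_k$ and $\bar{\vect y}_k$ in place of $\vect z$ and $\vect y$. Finally, the minimizing property of $\bar{\vect y}_k$ implies
\[
\|V_{k^+}(\vect g-T\bar{\vect y}_k)\|\le\Big(\frac{1+\omega}{1-\omega}\Big)^{1/2}\|V_{k^+}(\vect g-T\vect y)\|\le(1+2\omega)\|V_{k^+}(\vect g-T\vect y)\| .
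\]
We apply \eqref{eq:res} to both sides and use \eqref{eq:omega}. For $\Gamma=G$, the term $2\omega\|\vect b-A\vect z\|$ is itself $\lesssim\eta(\|\vect b\|+\alpha\|\vect z\|)$.

If the algorithm has stopped and $k=\ell$, then $T$ is square and $T\bar{\vect y}_\ell=\vect g$. In that case \eqref{eq:res} bounds the residual directly. The algorithm must stop when $m=n+1$, because the accepted vectors are linearly independent. We have proved the following.

\begin{theorem}\label{thm:gmres}
Assume \eqref{eq:eta}. There is an absolute constant $C$ such that, if $\sigma_{\min}(A)\ge C\eta\alpha$, the iterate $\bar{\vect x}_k$ is defined for every admissible $k$. For any $A$, the iterates that are defined have the following properties.
\begin{enumerate}
\item[(a)] For all $\vect z\in{\cal K}_k(A+E,\vect b')$,
\[
\|\vect b-A\bar{\vect x}_k\|\le(1+\theta)\|\vect b-A\vect z\|+C\eta\,\big(\|\vect b\|+\alpha\|\bar{\vect x}_k\|+\alpha\|\vect z\|\big).
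\]
If $\Gamma=G$, the factor $1+\theta$ may be replaced by $1$.
\item[(b)] If the algorithm stops in Step~\ref{st:test}, as it always does for $m=n+1$, then
\[
\|\vect b-A\bar{\vect x}_\ell\|\le C\eta\,(\|\vect b\|+\alpha\|\bar{\vect x}_\ell\|).
\]
\end{enumerate}
\end{theorem}

Part (b) gives $\beta(\bar{\vect x}_\ell)\lesssim\eta\alpha/\|A\|$ for some $\ell\le n$. This is backward stability in the sense of \cite{Drkosova95,Paige06,IGS}. Part (a) shows that each earlier iterate is nearly optimal as well.

It is observed in \cite{IGS} that the Arnoldi residual of IGS-GMRES keeps decreasing far below $\eps$. For CT-GMRES there is an exact counterpart. Let $\rho_k=\min_{\vect y}\|R_{k^+}(\nu_1\vect e_1-H_k\vect y)\|$. By \eqref{eq:arnoldi} and \eqref{eq:omega},
\[
\sqrt{1-\omega}\,\rho_k\le\min_{\vect z\in{\cal K}_k(A+E,\vect b')}\|\vect b'-(A+E)\vect z\|\le\sqrt{1+\omega}\,\rho_k .
\]
There is no additive term, so $\rho_k$ follows the exact GMRES residuals of one nearby system, however small they become.

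\subsection*{Computational cost}
We count arithmetic operations, comparisons, roundings to the grid and table accesses at unit cost, summed over all processes. Products with $A$ are excluded. Assume \eqref{eq:table} and $Pm^2\le n$, and recall that $t\le m/t$.

Step~\ref{st:update} takes $2nk$ operations, or $nm^2+{\cal O}(nm)$ in total. Each iteration applies $Y_{k-1}^T$ or $\tilde Y_k^T$ to a vector three times. One application costs ${\cal O}(n)$ per complete group and ${\cal O}(nt)$ for the remaining columns, hence ${\cal O}(nm/t)$. Forming $\vect s_k$, $\vect q_k$, the labels and a column of $D$ also costs ${\cal O}(nm/t)$.

It remains to count the new rows of $M_k$. If $t$ divides $k$, they are obtained from $k$ products with $Q_J^T$, at a cost of ${\cal O}(nk)$. This happens at most $m/t$ times. Otherwise the only new row is $\vect s_k^TU_k$, at a cost of at most $2k(n/d+P)$. When $d=1$, the last row of $M_k$ is always $\vect u_k^TU_k$, so $G$ is available at no extra cost.

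All work on small matrices, even if repeated on every process, amounts to ${\cal O}(Pm^3)={\cal O}(nm)$. For $t=1$ nothing is compressed and $M_k$ is symmetric. The only large products are then $\tilde U_k^T\tu_k$, $\tilde U_k^T\tw_k$ and $U_k\vect h_k$. Adding these contributions gives the following counts.

\begin{theorem}\label{thm:cost}
Each iteration of Algorithm~\ref{alg:ct} uses one product with $A$ and one global sum. If $Pm^2\le n$ and \eqref{eq:table} holds, the algorithm and the computation of the final iterate take at most
\[
\big(1+{\cal O}(1/t)\big)nm^2\quad(d=t,\ \Gamma=D),\qquad
\big(2+{\cal O}(1/t)\big)nm^2\quad(d=1,\ \Gamma=G)
\]
further operations, with absolute implied constants. For $t=1$ and $\Gamma=G$ the count is $3nm^2+{\cal O}(nm+Pm^3)$, without either assumption.
\end{theorem}

We now let $t$ grow. If $Pm^2\le n$, then $tn+3m\sqrt{nP}\le4tn$. By \eqref{eq:grid}, $\mu>\tau/(8\sqrt{tn})$ and $\lambda<4\sqrt{t/n}$, so that
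\[
L\le65\,t/\tau=1300\,tK^5\lceil\log_2m\rceil/\theta .
\]
It is the balanced rounding that makes this bound logarithmic in $m$. Take $t=\lfloor(\log_2m)^{1/3}\rfloor$ and $\theta=1/t$. Then $\log K={\cal O}(t\log t)=o(\log m)$, and
\[
\log(tL^{t-1})={\cal O}(t^2\log t+t\log\log m)=o(\log m).
\]
Hence $tL^{t-1}\le m^2$ for large $m$, which implies \eqref{eq:table}. Theorems \ref{thm:arnoldi}, \ref{thm:gmres} and \ref{thm:cost} now combine as follows.

\begin{corollary}\label{cor:cost}
Let $m\to\infty$ with $n\ge Pm^2$, and choose $t$ and $\theta$ as above. Then $\eta=nm^{2+o(1)}\eps$. If $\eta\le c_0$, the following hold for every $A$ and $\vect b\neq0$, with one global reduction per iteration.
\begin{enumerate}
\item[(a)] With $d=t$ and $\Gamma=D$, CT-GMRES takes $(1+o(1))nm^2$ operations, and satisfies Theorem~\ref{thm:gmres} with $1+\theta=1+o(1)$.
\item[(b)] With $d=1$ and $\Gamma=G$, it takes $(2+o(1))nm^2$ operations, and satisfies Theorem~\ref{thm:gmres} with factor $1$. The basis $V=UR^{-1}$ has loss of orthogonality at most $nm^{1+o(1)}\eps$.
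\end{enumerate}
\end{corollary}

\section{Conclusions}

We have shown that the guarantees obtained in \cite{IGS} from two Gauss-Seidel sweeps are available from one oblique projection. The projection needs one global reduction, and its analysis needs no bound on $\kappa(B_k)$. The stored basis only has to be well conditioned. A test made within the same reduction certifies this property, and it can fail only at a numerically invariant subspace. Orthogonality is then supplied by a small triangular factor.

Because the test vectors may be crude, the inner products become a lower-order part of the work. The vector update remains as the only leading cost of a backward stable GMRES method, as in randomized Gram-Schmidt, but now with no probability of failure.

The savings for $t>1$ are asymptotic and set in slowly. We have not carried out numerical experiments, and we make no claim about running times. The variant $t=1$, for which $\theta=1$ gives $\eta={\cal O}(nm^2\eps)$, uses only standard kernels. It remains open whether $K$ can be made polynomial in $t$ when $d=t$, and whether the condition $n\ge Pm^2$ can be relaxed. The stability of the hybrid algorithm of \cite{IGS} in its original form is also not settled here.

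\begin{thebibliography}{99}

\bibitem{Saad86} Y.~Saad, M.~H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. 7 (1986) 856--869.

\bibitem{Paige06} C.~C. Paige, M.~Rozlo\v{z}n\'{\i}k, Z.~Strako\v{s}, Modified Gram-Schmidt (MGS), least squares, and backward stability of MGS-GMRES, SIAM J. Matrix Anal. Appl. 28 (2006) 264--284.

\bibitem{Ruhe83} A.~Ruhe, Numerical aspects of Gram-Schmidt orthogonalization of vectors, Linear Algebra Appl. 52 (1983) 591--601.

\bibitem{IGS} S.~Thomas, E.~Carson, M.~Rozlo\v{z}n\'{\i}k, A.~Carr, K.~\'Swirydowicz, Iterated Gauss-Seidel GMRES, arXiv:2205.07805 (2022).

\bibitem{Swirydowicz20} K.~\'Swirydowicz, J.~Langou, S.~Ananthan, U.~Yang, S.~Thomas, Low synchronization Gram-Schmidt and generalized minimal residual algorithms, Numer. Linear Algebra Appl. 28 (2021) e2343.

\bibitem{Bielich22} D.~Bielich, J.~Langou, S.~Thomas, K.~\'Swirydowicz, I.~Yamazaki, E.~G. Boman, Low-synch Gram-Schmidt with delayed reorthogonalization for Krylov solvers, Parallel Comput. 112 (2022); arXiv:2104.01253.

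\bibitem{CLMO} E.~Carson, K.~Lund, Y.~Ma, E.~Oktay, On the loss of orthogonality in low-synchronization variants of reorthogonalized block classical Gram-Schmidt, arXiv:2408.10109 (2024).

\bibitem{CarsonMa} E.~Carson, Y.~Ma, A stable one-synchronization variant of reorthogonalized block classical Gram-Schmidt, arXiv:2411.07077 (2024).

\bibitem{Dreier22} N.-A. Dreier, C.~Engwer, A hardware-aware and stable orthogonalization framework, arXiv:2204.13393 (2022).

\bibitem{Sadok99} H.~Sadok, CMRH: A new method for solving nonsymmetric linear systems based on the Hessenberg reduction algorithm, Numer. Algorithms 20 (1999) 303--321.

\bibitem{Bergermann26} K.~Bergermann, Deterministic sketching for Krylov subspace methods, arXiv:2604.07158 (2026).

\bibitem{Balabanov22} O.~Balabanov, L.~Grigori, Randomized Gram-Schmidt process with application to GMRES, SIAM J. Sci. Comput. 44 (2022) A1450--A1474.

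\bibitem{Grigori26} L.~Grigori, D.~Kressner, N.~Shao, I.~Simunec, Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions, arXiv:2601.10248 (2026).

\bibitem{Wilkinson65} J.~H. Wilkinson, The Algebraic Eigenvalue Problem, Clarendon Press, 1965.

\bibitem{AlonSpencer} N.~Alon, J.~H. Spencer, The Probabilistic Method, 4th Edition, Wiley, 2016.

\bibitem{Lybrand21} E.~Lybrand, R.~Saab, A greedy algorithm for quantizing neural networks, J. Mach. Learn. Res. 22 (2021).

\bibitem{Liberty09} E.~Liberty, S.~W. Zucker, The Mailman algorithm: A note on matrix-vector multiplication, Inform. Process. Lett. 109 (2009) 179--182.

\bibitem{Higham02} N.~J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd Edition, SIAM, 2002.

\bibitem{Drkosova95} J.~Drko\v{s}ov\'a, A.~Greenbaum, M.~Rozlo\v{z}n\'{\i}k, Z.~Strako\v{s}, Numerical stability of GMRES, BIT 35 (1995) 309--330.

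\end{thebibliography}

\end{document}
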